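\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}
\title{Sharp generalization bounds and sample complexity on nearest-neighbor coverings of high-dimensional input domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalization gap of a network is its expected test error minus its training error. We study the largest gap among networks with Lipschitz constant $K_\M$ on the unit $d$-ball, when the target is a $K_f$-Lipschitz map into $\R^l$ and errors are measured in the $l_2$-norm. Hwang's bound requires more than $(2(K_f+K_\M)/\epsilon)^d$ samples to bring this gap below $\epsilon$. We determine the sample complexity together with its leading constant. For every input density $\cP$, every target and every output dimension, it equals
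$(e^{-\gamma_E}+o(1))\,(R(\cP)K_\M/\epsilon)^d$
as $\epsilon\to0$ and then $d\to\infty$ with $K_f/K_\M$ bounded. Here $\gamma_E$ is Euler's constant and $R(\cP)\le1$ is an explicit effective radius. The Lipschitz constant of the target does not appear in the formula. We also identify the asymptotic constant of the $1$-Wasserstein distance between a law and its empirical measure up to a relative error $O(0.88^d)$, improving the error $O(\log d/d)$ that follows from a theorem of Talagrand. For classification with margin $\gamma_s$ and $m$ uniform inputs, we show that the largest gap is $\exp(-m\gamma_s^d)$ up to explicit error terms.
\end{abstract}

\section{Introduction}

A generalization bound need not count the parameters of a network. If the network and the target vary slowly, the loss at a test point is close to the loss at a nearby training point, so one can cover the input domain instead of the hypothesis space. The cost is a sample size exponential in the input dimension $d$. Constants are therefore important. A factor of two lost in the bound costs a factor $2^d$ in the sample size, and the leading constant of the sample size becomes visible only when the bound is known to a relative error $o(1/d)$.

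Hwang \cite{hwang} developed this approach on the unit $d$-ball from two assumptions: the training points cover the domain densely, and their histogram approximates the input distribution. His regression theorem \cite[Theorem 5]{hwang} supposes that balls of radius $\gamma_s$ have probability at least $c\gamma_s^d$, which forces $c\le1$. It states that the gap is below $\epsilon$ with probability $1-\delta$ once the sample size exceeds
\begin{align}\label{hwang}
m_0=\frac{1}{c\,(\delta-e^{-\epsilon^2/2})}\left(\frac{2(K_f+K_\M)}{\epsilon}\right)^d,\qquad e^{-\epsilon^2/2}<\delta<1 .
\end{align}
The confidence in this statement is less than $\epsilon^2/2$, and the prefactor is more than $2\epsilon^{-2}$. Known estimates for empirical measures repair both defects. They do not identify the number of samples that is actually needed.

We find that number by covering the domain with the nearest-neighbor cells of the training points. Two effects occur in high dimension. The cells have almost equal probabilities, so histogram approximation costs almost nothing. Also, a very slight dilation makes the cells overlap many times, so the variation of the target within them averages out. What remains is $K_\M$ times the mean distance from a test point to the training set.

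\subsection{Contributions}

Let $B$ be the unit $d$-ball, $d\ge3$. For a density $\cP$ on $B$, put
\begin{align}\label{defs}
R(\cP)=(\vol B)^{-1/d}\int_B\cP(x)^{1-1/d}dx,\qquad \Gamma_d=\Gamma(1+1/d),\qquad \theta_d=\sqrt d\,(16/27)^{d/4}.
\end{align}
H\"older's inequality gives $R(\cP)\le1$, with equality for the uniform density. Moreover, $\theta_d=O(0.88^d)$ and $\Gamma_d^d\to e^{-\gamma_E}=0.5614\ldots$. Our results are the following.

\medskip\noindent$\bullet$ For every density and every Lipschitz target with values in any $\R^l$, the largest gap over $K_\M$-Lipschitz networks, as the sample size $m$ grows, is
\[
\Big(\Gamma_d+O\big((1+K_f/K_\M)^2\,d^{-2}\log^2d\big)\Big)\,R(\cP)\,K_\M\,m^{-1/d}
\]
(Theorem \ref{main}). This is both an upper and a lower bound, and it requires no lower bound on the density.

\medskip\noindent$\bullet$ The sample complexity is therefore $(e^{-\gamma_E}+o(1))(R(\cP)K_\M/\epsilon)^d$ at every confidence level, where $\epsilon\to0$ and then $d\to\infty$ with $K_f/K_\M$ bounded (Corollary \ref{complexity}). In the case $K_\M=K_f$ of \cite[Corollary 6]{hwang}, the base $4K_f/\epsilon$ becomes $R(\cP)K_f/\epsilon$.

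\medskip\noindent$\bullet$ If the bound must hold for all targets simultaneously, the same formula holds with $K_f+K_\M$ in place of $K_\M$ and with the exponentially small error $O(\theta_d)$. This determines the constant of the empirical $1$-Wasserstein distance to the same accuracy. For uniform inputs we give a version valid at every sample size (Proposition \ref{finite}).

\medskip\noindent$\bullet$ We obtain a two-sided bound for one-hot classifiers with a margin (Theorem \ref{classification}). We also show that any distribution-free regression bound must exceed our sample complexity by a factor at least of order $d$ (Proposition \ref{packing}).

\medskip
Section \ref{sec:related} reviews earlier results, and Section \ref{sec:main} derives the bounds. Section \ref{sec:dnn} realizes the lower bound with deep neural networks. Section \ref{sec:size} compares fixed and worst-case densities. Section \ref{sec:discussion} describes the limits of the analysis.

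\section{Related works}\label{sec:related}

Generalization bounds based on covering the input space were given by von Luxburg and Bousquet \cite{luxburg} and by Xu and Mannor \cite{xu}. For Lipschitz losses, the gap is controlled by the $1$-Wasserstein distance between the input law and its empirical measure. The order $m^{-1/d}$ of this distance goes back to Dudley \cite{dudley}; see also Weed and Bach \cite{weed}. Fournier \cite{fournier} gave explicit constants, which tend to $8$ on the unit ball as $d\to\infty$. Our Lemma \ref{chain} is a form of the multiscale argument used in these papers.

Subadditivity arguments show how the asymptotic distance depends on the density through $\int\cP^{1-1/d}$ \cite{dobric,barthe,dereich}, and we use such an argument in Section \ref{sec:density}. They do not give the value of the constant. In the plane, the constant of the two-sample problem on the torus was recently characterized by Armegioiu et al.\ \cite{planar}. For large $d$, the sharpest upper bound we know is that of Talagrand \cite{talagrand}. It concerns two uniform samples, and in our normalization it implies that the constant is at most $1+O(\log d/d)$. This leaves a power of $d$ undetermined in the sample complexity. The lower bound $\Gamma_d$ is the classical constant of random quantization \cite{cohort}. Fournier \cite[Section 2.7]{fournier}, who credits this comparison to Pag\`es, remarks that it may be rough. We prove that, for large samples, it is accurate up to an error exponentially small in $d$.

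One ingredient of that proof is known. Alishahi and Sharifitabar \cite{alishahi} showed that the volume of a typical Poisson--Voronoi cell has variance decaying at the exponential rate $(4/(3\sqrt3))^d$. Devroye et al.\ \cite{devroye} studied the masses of cells for general densities. We include a short proof of the finite-sample estimate that we need.

For real-valued targets, the contraction principle \cite{ledoux} removes $K_f$ from a generalization bound. It passes through symmetrization, which does not preserve the leading constant of the sample complexity. Its vector-valued version \cite{maurer} loses a constant factor in the bound, and hence an exponential factor in the sample size. We remove $K_f$ by a different argument.

Among distribution-free results, Aiyer et al.\ \cite{aiyer} recently proved uniform convergence at the optimal fat-shattering scale; see also the subsequent work of Alon et al.\ \cite{alon}. Proposition \ref{packing} shows that no distribution-free theorem can yield our formula.

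\section{Main results}\label{sec:main}

We first treat uniform inputs. We bound the error of histogram approximation (Proposition \ref{finite}) and then remove the Lipschitz constant of the target (Proposition \ref{target}). Next we pass to arbitrary densities and obtain the concentration bound and sample complexity (Theorem \ref{main} and Corollary \ref{complexity}). Each statement follows its derivation, except for one technical estimate, Lemma \ref{cancel}, which is proved at the end of the section.

Throughout, $d\ge3$, $|\cdot|$ is the Euclidean norm, and $C$ is an absolute constant that may change from line to line. We write $\mu=\vol/\vol B$, so that a ball $B(x,s)$ has measure $s^d$. The uniform law $U$ is the restriction of $\mu$ to $B$. The training inputs $X_1,\dots,X_m$ are independent with law $P$ and density $\cP$, and $P_m$ is their empirical measure. We assume $K_\M>0$ and abbreviate
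\[
r=m^{-1/d},\qquad K=K_f+K_\M,\qquad \kappa=K/K_\M .
\]
For a $K_f$-Lipschitz target $f:B\to\R^l$ and a signed measure $\nu$ on $B$ of total mass zero, let
\[
\|\nu\|_*=\sup_{\Lip(g)\le1}\int g\,d\nu,\qquad G_f(\nu)=\sup_{\Lip(\M)\le K_\M}\int|f-\M|\,d\nu ,
\]
where $g$ is real-valued and $\M$ maps $B$ to $\R^l$. Thus $\|P-P_m\|_*$ is the $1$-Wasserstein distance, and
\[
G_f(P-P_m)=\sup_\M\Big[\int_B|f(x)-\M(x)|\,\cP(x)\,dx-\frac1m\sum_{i=1}^m|f(X_i)-\M(X_i)|\Big]
\]
is the largest generalization gap. The functional $G_f$ is subadditive and positively homogeneous. It also satisfies
\begin{align}\label{dual}
|G_f(\nu)|\le K\|\nu\|_*,\qquad \sup_{\Lip(f)\le K_f}G_f(\nu)=K\|\nu\|_* .
\end{align}
The inequality holds because the loss is $K$-Lipschitz. For the equality, take $f=-K_fg\,\mathbf e_1$ and $\M=K_\M g\,\mathbf e_1$, where $g\ge0$ is $1$-Lipschitz and $\mathbf e_1$ is the first coordinate vector.

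\subsection{Generalization bound for covering with nearest-neighbor cells}

For $x\in\R^d$, let $n(x)$ be the nearest training input, and put $u(x)=n(x)-x$ and $\rho(x)=|u(x)|$. Ties occur on a null set. The cell of $X_i$ is $V_i=\{x\in B:n(x)=X_i\}$. Weighting each training point by the mass of its cell gives the measure $Q_m=\sum_iP(V_i)\delta_{X_i}$. For every continuous $g$,
\begin{align}\label{split}
\int g\,d(P-P_m)=\int\big(g(x)-g(n(x))\big)\,dP(x)+\int g\,d(Q_m-P_m).
\end{align}
The two terms correspond to the two assumptions of \cite{hwang}: the first measures covering and the second measures histogram approximation. The function $\rho$ is $1$-Lipschitz and vanishes on the training set, so
\begin{align}\label{sandwich}
\int\rho\,dP\le\|P-P_m\|_*\le\int\rho\,dP+\|Q_m-P_m\|_* .
\end{align}

\subsubsection{The error of histogram approximation}

Consider a random signed measure $\zeta$ on $B$ of total mass zero. Suppose that, for every finite Borel partition $\Pi$ of $B$,
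\begin{align}\label{hyp}
\E|\zeta|(B)\le\alpha,\qquad \E\sum_{A\in\Pi}\zeta(A)^2\le\beta^2 .
\end{align}
Fix $s>0$, put $s_j=2^js$, and let $J\ge0$ be the first index with $s_J\ge1$. For $j<J$, choose an $s_j$-net $\mathcal N_j\subset B$ with at most $(3/s_j)^d$ points, and let $\mathcal N_J=\{0\}$. Let $\pi_0(x)$ be the point of $\mathcal N_0$ nearest to $x$. Let $\pi_{j+1}(x)$ be the point of $\mathcal N_{j+1}$ nearest to $\pi_j(x)$. Ties are broken by a fixed order.

If $g$ is $1$-Lipschitz, then $|g-g\circ\pi_0|\le s$ and $g\circ\pi_J$ is constant. The difference $g\circ\pi_j-g\circ\pi_{j+1}$ is bounded by $2s_j$ and is constant on each level set of $\pi_j$. Telescoping and the Cauchy--Schwarz inequality give
\[
\E\|\zeta\|_*\le s\alpha+\sum_{j<J}2s_j(3/s_j)^{d/2}\beta\le s\alpha+7s(3/s)^{d/2}\beta ,
\]
since the ratio of the series is $2^{1-d/2}\le2^{-1/2}$. Choosing $s=3(\beta/\alpha)^{2/d}$ proves the following.

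\begin{lem}\label{chain}
If Eq.\ \eqref{hyp} holds, then $\E\|\zeta\|_*\le24\,\alpha^{1-2/d}\beta^{2/d}$. In particular, $\E\|P-P_m\|_*\le48r$ for every law $P$ on $B$, by taking $\alpha=2$ and $\beta^2=1/m$. \qed
\end{lem}

We apply the lemma to $\zeta=(Q_m-P_m)-\E(Q_m-P_m)$. By symmetry, $mP(V_1)$ has mean one. Define
\[
\sigma_m^2=\operatorname{Var}\big(mP(V_1)\big),\qquad b_m=\|\E Q_m-P\|_* .
\]
Then $\E|\zeta|(B)\le2\,\E\sum_i|P(V_i)-1/m|\le2\sigma_m$.

For the second condition in Eq.\ \eqref{hyp}, let $Q^{(i)}$ be the analogue of $Q_m$ built without $X_i$. The measure $Q_m-Q^{(i)}$ is a difference of two nonnegative measures of mass $P(V_i)$. The Efron--Stein inequality \cite{blm} therefore gives
\[
\sum_{A\in\Pi}\operatorname{Var}Q_m(A)\le\sum_i\E\sum_{A\in\Pi}\big(Q_m(A)-Q^{(i)}(A)\big)^2\le2\sum_i\E P(V_i)^2=\frac{2(1+\sigma_m^2)}m .
\]
Since $\sum_A\operatorname{Var}P_m(A)\le1/m$, we may take $\beta=3\sqrt{(1+\sigma_m^2)/m}$.

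\begin{lem}\label{histogram}
For every density on $B$ and every $m\ge2$,
\[
\E\|Q_m-P_m\|_*\le b_m+72\,r\,(1+\sigma_m^2)^{1/d}\,\sigma_m^{1-2/d}.
\]
\qed
\end{lem}

\subsubsection{Radii and masses of the cells for uniform inputs}

Let $P=U$ and suppose that $r\le1/(8d)$. We estimate $\rho$, $b_m$ and $\sigma_m$ in turn. All three estimates use the following lower bound on the mass of a ball:
\begin{align}\label{mass}
m\,U(B(x,tr))\ge t^{d/2}-1\qquad(x\in B,\ 0<tr\le2).
\end{align}
To prove it, put $s=tr$. The homothety with center $x$ and ratio $s/2$ maps $B$ into $B\cap B(x,s)$. Hence the left side is at least $(t/2)^d$, which suffices for $t\ge4$. If $t\le4$, then $s\le1/(2d)$, and $B\cap B(x,s)$ contains the half-ball
\[
\{(1-s^2)x+z:\ |z|\le s-s^2,\ \langle z,x\rangle\le0\}.
\]
Its mass is at least $s^d(1-s)^d/2\ge s^d/4$, and $t^d/4\ge t^{d/2}-1$.

\medskip\noindent\emph{The radius.} Eq.\ \eqref{mass} gives $\Pr(\rho(x)>tr)\le e^{1-t^{d/2}}$ for all $x\in B$ and $t>0$. Equivalently, $\Pr(m\rho(x)^d>a)\le e^{1-\sqrt a}$. It follows that
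\begin{align}\label{moments}
\sup_{x\in B}\E\big[(m\rho(x)^d)^j\rho(x)^k\big]\le Cr^k\qquad(j,k\in\{0,1,2\}).
\end{align}
Let $X$ be an independent uniform test point. The ball $B(X,tr)$ lies in $B$ except with probability at most $dtr$, so
\begin{align}\label{tail}
\Pr(\rho(X)>tr)\le e^{-t^d}+d\,t\,r\,e^{1-t^{d/2}} .
\end{align}
Integrating in $t$ and using $\int_0^\infty e^{-t^d}dt=\Gamma_d$, we obtain
\begin{align}\label{radius}
\E\rho(X)\le\E\max\{r/2,\rho(X)\}\le r\,(\Gamma_d+2^{-d}+Cdr).
\end{align}

\medskip\noindent\emph{The bias.} The measure $\E Q_m$ is the law of $n(X)$. The pair $(X,n(X))$ has density $m(1-U(B(x,|x-z|)))^{m-1}$ at $(x,z)$ with respect to $U\otimes U$. This density is symmetric on the set where $\max\{|x|,|z|\}+|x-z|\le1$. That set therefore contributes nothing to $\E[g(n(X))-g(X)]$. Outside it we have $|X|>1-2\rho(X)$. For each $x\in B$, the variable $\rho(x)/r$ is stochastically dominated by a variable $Z$ with tail $\min\{1,e^{1-t^{d/2}}\}$, which we take independent of $X$. Hence
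\begin{align}\label{bias}
b_m\le\E\big[rZ\,1\{|X|>1-2rZ\}\big]\le2dr^2\,\E Z^2\le Cdr^2 .
\end{align}

\medskip\noindent\emph{The variance.} Let $O_y=B(y,|y|)$. Two points $X_1+ry$ and $X_1+ry'$ of $B$ both lie in $V_1$ exactly when $X_1+r(O_y\cup O_{y'})$ contains no other training point. Thus
\[
1+\sigma_m^2=\E\iint\Big(1-U\big(X_1+r(O_y\cup O_{y'})\big)\Big)^{m-1}d\mu(y)\,d\mu(y'),
\]
where the integral is over pairs for which both points belong to $B$. Put $t=\max\{|y|,|y'|\}$. If $|X_1|+2tr\le1$, the integrand is at most $\exp(-(1-1/m)\mu(O_y\cup O_{y'}))$. The opposite case has probability at most $2dtr$, and there Eq.\ \eqref{mass} bounds the integrand by $e^{(1-t^{d/2})/2}$. Under $\mu\otimes\mu$, the variable $a=t^d$ has density $2a$, so this case contributes at most $Cdr$. Rescaling the first case gives
\begin{align}\label{var1}
1+\sigma_m^2\le(1-1/m)^{-2}(1+\sigma^2)+Cdr,\quad\text{where}\quad 1+\sigma^2=\iint e^{-\mu(O_y\cup O_{y'})}d\mu(y)\,d\mu(y').
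\end{align}

To bound $\sigma^2$, write $a=|y|^d$, $a'=|y'|^d$ and $I=\mu(O_y\cap O_{y'})$. Then $\sigma^2=\iint e^{-a-a'}(e^I-1)$. When $a'\le a$, the integrand is at most $e^{-a}I$, because $I\le a'$. Let $q_a(z)$ be the probability that $z\in O_y$ when $|y|^d=a$ and the direction of $y$ is uniform. The condition $z\in O_y$ says that the cosine of the angle between $z$ and $y$ is at least $|z|/(2|y|)$. So $q_a$ increases with $a$, and the average of $I$ over both directions is
\[
\int q_aq_{a'}\,d\mu\le\int q_a^2\,d\mu=a\int q_1^2\,d\mu .
\]
The standard bound for a spherical cap gives $q_1(z)\le\frac12(1-|z|^2/4)_+^{(d-1)/2}$. The maximum of $s(1-s^2/4)$ on $[0,2]$ is $(16/27)^{1/2}$. Therefore
\[
\sigma^2\le2\int_0^\infty a^2e^{-a}da\int q_1^2\,d\mu\le d\int_0^2\big(s(1-s^2/4)\big)^{d-1}ds\le3\theta_d^2 .
\]
We insert this in Eq.\ \eqref{var1} and use $1/m\le r$. We then apply Lemma \ref{histogram} with Eq.\ \eqref{bias}, noting that $\theta_d^{-2/d}\le(27/16)^{1/2}$.

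\begin{lem}\label{cells}
If $P=U$ and $r\le1/(8d)$, then
\[
\sigma_m^2\le3\theta_d^2+Cdr,\qquad \E\|Q_m-U_m\|_*\le Cr\big(\theta_d+(dr)^{1/2-1/d}\big).
\]
\qed
\end{lem}

Eqs.\ \eqref{sandwich} and \eqref{radius} now give an upper bound on $\E\|U-U_m\|_*$. When $r>1/(8d)$, the bound $48r$ of Lemma \ref{chain} takes its place. In the other direction, $U(B(x,s))\le s^d$ and the log-convexity of $\Gamma$ give
\[
\E\rho(X)\ge\int_0^1(1-s^d)^m ds=\frac{\Gamma_d\,\Gamma(m+1)}{\Gamma(m+1+1/d)}\ge\frac{\Gamma_d}{(m+1)^{1/d}} .
\]

\begin{prop}\label{finite}
For all $d\ge3$ and $m\ge1$,
\[
\frac{\Gamma_d}{(m+1)^{1/d}}\le\E\|U-U_m\|_*\le\frac{\Gamma_d+C\theta_d+C(d\,m^{-1/d})^{1/2-1/d}}{m^{1/d}} .
\]
\qed
\end{prop}

\subsubsection{Removing the Lipschitz constant of the target}

We keep $P=U$, fix $f$, and let $m\to\infty$. The triangle inequality bounds the covering term in Eq.\ \eqref{split} by $K\int\rho\,dU$. To replace $K$ by $K_\M$, we linearize the loss at a point $y$ close to the test point $x$. The cost is quadratic in $|x-y|$, and a suitable choice of $y$ makes the contribution of $f$ cancel.

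Let $h=\M-f$. Extend $h$ to a $K$-Lipschitz map on $\R^d$ by composing it with the projection onto $B$. For $\tau>0$, consider Huber's smoothing of the norm,
\[
\Phi(w)=|w|\ \text{ if }|w|\ge\tau,\qquad \Phi(w)=\frac{|w|^2+\tau^2}{2\tau}\ \text{ otherwise}.
\]
We have $\Phi(w)\ge|w|$, and $\nabla\Phi(w)=w/\max\{|w|,\tau\}$ is $(1/\tau)$-Lipschitz. Put $\phi(y)=\nabla\Phi(h(y))$. Then $|\phi|\le1$, $\Lip(\phi)\le K/\tau$, and
\[
\Phi(h(y))-\langle\phi(y),h(y)\rangle=\tfrac\tau2\big(1-|\phi(y)|^2\big)\le\tau\big(1-|\phi(y)|\big).
\]
Expanding $\Phi$ at $h(y)$ gives
\[
|h(x)|\le\langle\phi(y),h(x)\rangle+\tau\big(1-|\phi(y)|\big)+\frac{K^2|x-y|^2}{2\tau}.
\]
The Lipschitz property of $\M$ gives
\[
\langle\phi(y),h(x)\rangle\le|h(n(x))|+|\phi(y)|K_\M\rho(x)+\langle\phi(y),f(n(x))-f(x)\rangle .
\]
Combining the two, we find for all $x\in B$ and $y\in\R^d$ that
\begin{align}\label{pointwise}
|h(x)|-|h(n(x))|\le\max\{\tau,K_\M\rho(x)\}+\frac{K^2|x-y|^2}{2\tau}+\langle\phi(y),f(n(x))-f(x)\rangle .
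\end{align}

Suppose that $d\ge36$, and choose
\[
\tau=K_\M r/2,\qquad \eta=d^{4/d}-1,\qquad y=x-\eta u(x).
\]
Then $\eta\le1/2$, $\eta\le C(\log d)/d$ and $(1+\eta)^{-d/2}=d^{-2}$. The map $x\mapsto y$ dilates each cell about its training point by the factor $1+\eta$. We integrate Eq.\ \eqref{pointwise} against $U$. The first two terms on the right do not depend on $\M$. By Eqs.\ \eqref{radius} and \eqref{moments}, their expected sum is at most
\begin{align}\label{firsttwo}
r\big(K_\M(\Gamma_d+2^{-d})+CK\kappa\eta^2+o(1)\big).
\end{align}

For the last term, recall that the Jacobian $\nabla f$ exists almost everywhere by Rademacher's theorem. Fix a Lipschitz field $A$ of $l\times d$ matrices, compactly supported in the interior of $B$, with operator norm $\|A\|\le K_f$. By truncating and mollifying $\nabla f$, we can make $\int\|\nabla f-A\|\,dU$ as small as we wish. For $s>0$, let
\[
\omega_s(x)=\sup_{z\in B,\ 0<|z-x|\le s}\frac{|f(z)-f(x)-A(x)(z-x)|}{|z-x|}.
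\]
Then $\omega_s\le2K_f$, and $\omega_s\to\|\nabla f-A\|$ almost everywhere as $s\to0$. Separating the cases $\rho(x)\le s$ and $\rho(x)>s$, we have
\[
\langle\phi(y),f(n(x))-f(x)\rangle\le\langle A(y)^\top\phi(y),u(x)\rangle+\omega_s(x)\rho(x)+\big(2K_f/s+\Lip(A)\big)\rho(x)^2 .
\]
By Eq.\ \eqref{moments}, the last two terms have expected integral at most $Cr\int\omega_s\,dU+o(r)$.

The field $\xi=A^\top\phi/K$ vanishes outside the support of $A$ and satisfies $|\xi|\le1$. For large $m$, its Lipschitz constant is at most $3\kappa/r$, whatever the network $\M$. Lemma \ref{cancel} below, with $L=3\kappa$, therefore gives
\begin{align}\label{usecancel}
\E\sup_\M\int\langle A(y)^\top\phi(y),u(x)\rangle\,dU(x)\le CKr(\kappa\eta^2+d^{-2})+o(r).
\end{align}

Finally, by Lemma \ref{cells}, the histogram term in Eq.\ \eqref{split} with $g=|h|$ contributes at most $K\,\E\|Q_m-U_m\|_*\le CKr\theta_d+o(r)$. We add this to Eqs.\ \eqref{firsttwo} and \eqref{usecancel} and the terms involving $\omega_s$, and divide by $r$. We then let $m\to\infty$, $s\to0$ and $A\to\nabla f$, in that order. This proves the next proposition for $d\ge36$. For $d<36$, it follows from Eq.\ \eqref{dual} and Lemma \ref{chain} after enlarging $C$.

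\begin{prop}\label{target}
For every $l\ge1$ and every $K_f$-Lipschitz $f:B\to\R^l$,
\[
\limsup_{m\to\infty}m^{1/d}\,\E G_f(U-U_m)\le K_\M\Big(\Gamma_d+C\kappa^2\frac{\log^2d}{d^2}\Big).
\]
\qed
\end{prop}

\subsection{Concentration bound and sample complexity}

\subsubsection{From uniform inputs to arbitrary densities}\label{sec:density}

Let $G$ be either $G_f$ or $K\|\cdot\|_*$, and put $\Lambda(P)=\limsup_m m^{1/d}\,\E G(P-P_m)$. Let $\Lambda_0$ be the upper bound on $\Lambda(U)$ supplied by Proposition \ref{target} or Proposition \ref{finite}, respectively. We show that
\begin{align}\label{upper}
\Lambda(P)\le\Lambda_0R(\cP)\qquad\text{for every density $\cP$ on $B$.}
\end{align}

If $P$ is uniform on $B(z,s)\subset B$, replace $f$ by $f(z+s\,\cdot)/s$ and rescale the networks in the same way. The Lipschitz constants are preserved, so $\Lambda(P)\le s\Lambda_0$.

Next, let $P=\sum_jp_jP^j$ be a finite mixture of uniform laws on disjoint balls in $B$ with radii $s_j$. Generate each sample by first drawing its component, and let $m_j$ count the draws from component $j$. Then
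\[
m(P-P_m)=\sum_jm_j\big(P^j-P^j_{m_j}\big)+\sum_j(mp_j-m_j)P^j .
\]
The last sum has total mass zero, and its expected norm is $O(\sqrt m)=o(m^{1-1/d})$. We apply subadditivity of $G$, condition on the counts, and use $\E m_j^{1-1/d}\le(mp_j)^{1-1/d}$. This gives
\[
\Lambda(P)\le\Lambda_0\sum_jp_j^{1-1/d}s_j=\Lambda_0R(\cP).
\]

Such mixtures are dense in $L^1$ among all densities, by approximation with continuous functions and the Vitali covering theorem. It remains to check that both sides of Eq.\ \eqref{upper} are continuous in $L^1$. H\"older's inequality gives $|R(\cP)-R(\cP')|\le\|\cP-\cP'\|_1^{1-1/d}$. For the left side, put $t=\frac12\|\cP-\cP'\|_1$, and draw independent pairs $(X_i,X_i')$ with marginals $P$ and $P'$ and with $\Pr(X_i\ne X_i')=t$. The measure $\zeta=(P-P_m)-(P'-P'_m)$ satisfies Eq.\ \eqref{hyp} with $\alpha=4t$ and $\beta^2=2t/m$. Lemma \ref{chain} gives $|\Lambda(P)-\Lambda(P')|\le96Kt^{1-1/d}$, and Eq.\ \eqref{upper} follows.

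\subsubsection{Regression functions}

We now derive the matching lower bound. By Lebesgue's differentiation theorem, for almost every $x\in B$,
\[
\Pr(\rho(x)>tr)=\big(1-P(B(x,tr))\big)^m\longrightarrow\exp\big(-t^d\,\cP(x)\vol B\big).
\]
Fatou's lemma yields the random quantization bound
\begin{align}\label{lower}
\liminf_{m\to\infty}m^{1/d}\,\E\int\rho\,dP\ge\Gamma_dR(\cP).
\end{align}
By Eq.\ \eqref{sandwich}, the same bound holds for $\E\|P-P_m\|_*$. For a fixed target with first coordinate $f_1$, consider the network
\begin{align}\label{witness}
\M(x)=(K_\M\rho(x)+t)\,\mathbf e_1 .
\end{align}
As $t\to\infty$, its loss is $t+K_\M\rho-f_1+O(1/t)$, uniformly on $B$. Therefore
\[
G_f(P-P_m)\ge K_\M\int\rho\,dP-\int f_1\,d(P-P_m).
\]
The last integral has mean zero, so Eq.\ \eqref{lower} also bounds $\E G_f(P-P_m)/K_\M$ from below.

For either choice of $G$, changing one training point changes $G(P-P_m)$ by at most $2K/m$. McDiarmid's inequality \cite{blm} shows that, with probability at least $1-\delta$,
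\begin{align}\label{mcd}
|G(P-P_m)-\E G(P-P_m)|\le K\sqrt{2\log(2/\delta)/m}.
\end{align}
With $\delta=m^{-2}$, the right side is $o(m^{-1/d})$. The Borel--Cantelli lemma turns the bounds on expectations into our main theorem.

\begin{thm}\label{main}
There is an absolute constant $C$ with the following property. Let $d\ge3$, and let $X_1,X_2,\dots$ be independent samples from any density $\cP$ on the unit $d$-ball. Let $R(\cP)$, $\Gamma_d$ and $\theta_d$ be as in Eq.\ \eqref{defs}.

\noindent(i) For every $l\ge1$ and every $K_f$-Lipschitz target $f:B\to\R^l$, the largest gap over $K_\M$-Lipschitz networks almost surely satisfies
\[
\Gamma_d\le\liminf_{m\to\infty}\frac{G_f(P-P_m)}{R(\cP)K_\M m^{-1/d}}\le\limsup_{m\to\infty}\frac{G_f(P-P_m)}{R(\cP)K_\M m^{-1/d}}\le\Gamma_d+C\Big(1+\frac{K_f}{K_\M}\Big)^2\frac{\log^2d}{d^2}.
\]
(ii) The largest gap over all such targets and networks equals $(K_f+K_\M)\|P-P_m\|_*$, and almost surely
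\[
\Gamma_d\le\liminf_{m\to\infty}\frac{\|P-P_m\|_*}{R(\cP)\,m^{-1/d}}\le\limsup_{m\to\infty}\frac{\|P-P_m\|_*}{R(\cP)\,m^{-1/d}}\le\Gamma_d+C\theta_d .
\]
Both statements also hold with the numerators replaced by their expectations. \qed
\end{thm}

Define the sample complexity $m^*(\epsilon,\delta)$ as the least positive integer such that $\Pr(G_f(P-P_m)\le\epsilon)\ge1-\delta$ for all $m\ge m^*(\epsilon,\delta)$. Let $\Lambda_-$ and $\Lambda_+$ be the lower and upper bounds of part (i), multiplied by $R(\cP)K_\M$.

Suppose that $\log(2/\delta)=o(\epsilon^{2-d})$ as $\epsilon\to0$. If $t>\Lambda_+$, then for all $m\ge(t/\epsilon)^d$ the expected gap is at most $(\Lambda_+/t+o(1))\epsilon$, and the right side of Eq.\ \eqref{mcd} is $o(\epsilon)$. So these sample sizes suffice. If $0<t<\Lambda_-$ and $m=\lfloor(t/\epsilon)^d\rfloor$, Eq.\ \eqref{mcd} shows that the gap exceeds $\epsilon$ with probability tending to one. Hence all limit points of $\epsilon^dm^*(\epsilon,\delta)$ lie in $[\Lambda_-^d,\Lambda_+^d]$. The same reasoning applies to part (ii). Since $\log\Gamma_d=-\gamma_E/d+O(d^{-2})$, we obtain the following.

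\begin{cor}\label{complexity}
In the setting of Theorem \ref{main}, let $\delta\in(0,1)$ be fixed, or let $\delta\to0$ with $\log(1/\delta)=o(\epsilon^{2-d})$. As $\epsilon\to0$, every limit point of
\[
\frac{m^*(\epsilon,\delta)}{\big(R(\cP)K_\M/\epsilon\big)^d}
\qquad\text{lies in}\qquad
\Big[\Gamma_d^d,\ \Gamma_d^d\exp\Big(C\kappa^2\frac{\log^2d}{d}\Big)\Big].
\]
Both endpoints tend to $e^{-\gamma_E}$ as $d\to\infty$, provided $\kappa=o(\sqrt d/\log d)$. If the gap must be at most $\epsilon$ for all $K_f$-Lipschitz targets simultaneously, the statement holds with $K_f+K_\M$ in place of $K_\M$ and with upper endpoint $\Gamma_d^d\exp(Cd\theta_d)$. \qed
\end{cor}

\subsubsection{Classification functions}

Let $P=U$, and let $f:B\to\{\mathbf e_1,\dots,\mathbf e_l\}$ be a measurable target with $l\ge2$ classes. Its boundary $\partial f$ is its set of discontinuities. Fix a margin $0<\gamma_s\le1$, and let $T$ be the set of points of $B$ within distance $\gamma_s$ of $\partial f$. If $x\in B\setminus T$, then $f$ is constant on $B\cap B(x,\gamma_s)$.

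Say that a classifier $\M$ makes a \emph{margin error} at $X_i$ if $\M(x)\ne f(X_i)$ for some $x\in B$ with $|x-X_i|\le\gamma_s$. Let $\mathcal I(\M)$ be the set of these indices. The largest gap over measurable classifiers is
\[
H_m=\sup_\M\Big[U(\M\ne f)-\frac{|\mathcal I(\M)|}m\Big].
\]

If $x\in V_i\setminus T$, $\rho(x)\le\gamma_s$ and $i\notin\mathcal I(\M)$, then $\M(x)=f(X_i)=f(x)$. This bounds $H_m$ from above. For a lower bound, take a classifier that agrees with $f$ exactly on $\{\rho\le\gamma_s\}$. Its margin errors occur only at training points in $T$. Together these observations give
\[
-U_m(T)\le H_m-U(\rho>\gamma_s)\le U(T)+\sum_i|U(V_i)-1/m| .
\]
Suppose that $r\le1/(8d)$. By Lemma \ref{cells}, the last sum has mean at most $\sigma_m\le C\theta_d+C\sqrt{dr}$. The mean of $U(\rho>\gamma_s)$ is at most $e^{-m\gamma_s^d}+Cdr$ by Eq.\ \eqref{tail}, and at least $(1-\gamma_s^d)^m\ge e^{-m\gamma_s^d}-1/m$. Changing one training point changes $H_m$ by at most $1/m$, so McDiarmid's inequality applies. When $r>1/(8d)$, the conclusion below is trivial for large $C$.

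\begin{thm}\label{classification}
For uniform inputs, all $d\ge3$ and all $m\ge1$, with probability at least $1-\delta$,
\[
\big|H_m-e^{-m\gamma_s^d}\big|\le U(T)+C\theta_d+C\sqrt{d\,m^{-1/d}}+\sqrt{\frac{\log(2/\delta)}{2m}} .
\]
\qed
\end{thm}

\subsubsection{The cancellation estimate}

It remains to prove the estimate used in Eq.\ \eqref{usecancel}. Its proof uses only Eqs.\ \eqref{mass} and \eqref{moments} from above.

\begin{lem}\label{cancel}
Let $P=U$, $0<\eta\le1/2$ and $L\ge1$, and let $B'$ be a compact subset of the interior of $B$. Then
\[
\limsup_{m\to\infty}\frac1r\,\E\sup_\xi\Big|\int\big\langle\xi(x-\eta u(x)),u(x)\big\rangle\,dU(x)\Big|\le C\big(L\eta^2+(1+\eta)^{-d/2}\big),
\]
where the supremum is over fields $\xi:\R^d\to\R^d$ that vanish outside $B'$ and satisfy $|\xi|\le1$ and $\Lip(\xi)\le L/r$.
\end{lem}

\begin{proof}
Put $\lambda=1+\eta$ and $w_j(t)=(mt^d)^j$. Define
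\[
I_j=\int w_j(\rho)\,\langle\xi(x-\eta u),u\rangle\,dU,\qquad J_j=\int w_j(\rho)\,\langle\xi(x),u\rangle\,dU .
\]
We write $Y\lesssim t$ to mean $\limsup_m r^{-1}\E\sup_\xi|Y|\le Ct$. Eq.\ \eqref{moments} gives $J_2\lesssim1$ and $I_1-J_1\lesssim L\eta$. We will prove that
\begin{align}\label{claim}
I_j+\eta J_{j+1}\lesssim L\eta^2+\lambda^{-d/2}\qquad(j=0,1).
\end{align}
The lemma then follows from the identity
\[
I_0=(I_0+\eta J_1)+\eta(I_1-J_1)-\eta(I_1+\eta J_2)+\eta^2J_2 .
\]

\emph{Step 1: dilating the cells.} Fix $y\in B'$. For $z\in B$, put $v=(z-y)/\lambda$, and let $D_z$ be the open ball with center $y+\eta v$ and radius $|v|$. Its center lies on the segment from $y$ to $z$, and $z$ lies on its boundary. Let
\[
\psi_0(z)=w_j(|v|)\,v,\qquad \psi(z)=\psi_0(z)\,1\{D_z\text{ contains no training point}\}.
\]
On $V_i$, the map $x\mapsto x-\eta u(x)$ is the dilation about $X_i$ with ratio $\lambda$. The preimage of $y$ under this dilation is the center of $D_{X_i}$. Up to ties, it belongs to $V_i$ exactly when $D_{X_i}$ contains no training point. Changing variables in each cell gives
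\[
I_j=\int_{B'}\langle\xi(y),F(y)\rangle\,d\mu(y),\qquad F(y)=\lambda^{-d}\sum_i\psi(X_i).
\]
We compare $F$ with the random field $\bar F(y)=\lambda^{-d}m\int\psi\,dU$.

\emph{Step 2: replacing $F$ by $\bar F$.} This step is a finite-sample form of the isometry for compensated Poisson integrals. For $z,z'\in B$, let $p=U(D_z\cup D_{z'})$, $\iota=1\{z\notin D_{z'}\}$ and $\iota'=1\{z'\notin D_z\}$. Expanding the square gives
\[
\lambda^{2d}\,\E|F(y)-\bar F(y)|^2=\E\sum_i|\psi(X_i)|^2+\iint\langle\psi_0(z),\psi_0(z')\rangle\,k(z,z')\,dU(z)\,dU(z'),
\]
where
\begin{align*}
k&=m(m-1)\iota\iota'(1-p)^{m-2}-m^2(\iota+\iota')(1-p)^{m-1}+m^2(1-p)^m\\
&=m^2(1-p)^{m-2}\big[(\iota-1+p)(\iota'-1+p)-\iota\iota'/m\big].
\end{align*}
Every point of $D_z$ is strictly closer to $y$ than $z$ is. Hence at least one of $\iota,\iota'$ equals one. For $m\ge4$, it follows that
\[
|k|\le m(1+mp)(1-p)^{m-2}\le Cm\,e^{-mp/4}.
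\]
Substitute $z=y+\lambda r\tilde v$ and $z'=y+\lambda r\tilde v'$. Each substitution contributes a factor $\lambda^d/m$, and $|\psi_0(z)|=r|\tilde v|^{jd+1}$. Eq.\ \eqref{mass} gives $mp\ge\max\{|\tilde v|,|\tilde v'|\}^{d/2}-1$. For fixed $d$, the double integral is therefore $O(r^2/m)$, uniformly in $y$.

For the diagonal term, undoing the change of variables of Step 1 gives
\[
\lambda^{-2d}\int_{B'}\E\sum_i|\psi(X_i)|^2\,d\mu(y)\le\lambda^{-d}\,\E\int w_j(\rho)^2\rho^2\,dU\le C\lambda^{-d}r^2 .
\]
By the Cauchy--Schwarz inequality, $I_j-\int\langle\xi,\bar F\rangle\,d\mu\lesssim\lambda^{-d/2}$.

\emph{Step 3: evaluating $\bar F$.} Let $3s$ be the distance from $B'$ to the boundary of $B$. A union bound over a finite net shows that $\rho\le s$ on all of $B$, except on an event whose probability is exponentially small in $m$. Since $\bar F$ and $J_{j+1}$ are $O(m^2)$ for every sample, we may discard that event.

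For $y\in B'$, let $S_y=\{v\in\R^d:|v|\le\rho(y+\eta v)\}$. Every $v\in S_y$ satisfies $|v|\le s+\eta|v|$, and so $|v|\le2s$. Thus $y+\lambda v$ and $y+\eta v$ lie in $B$, and
\[
\bar F(y)=m\int_{S_y}w_j(|v|)\,v\,d\mu(v).
\]
Let $\Psi(t)=\int_0^tw_j(t')\,t'\,dt'$. The function $v\mapsto\big(\Psi(\rho(y+\eta v))-\Psi(|v|)\big)_+$ is Lipschitz and compactly supported, so its gradient integrates to zero. The set where $|v|=\rho(y+\eta v)$ lies in finitely many spheres, and $\rho\nabla\rho=-u$ almost everywhere. Hence
\[
\bar F(y)=-\eta m\int_{S_y}w_j(\rho(y+\eta v))\,u(y+\eta v)\,d\mu(v).
\]
Substituting $x=y+\eta v$ gives
\[
\int\langle\xi,\bar F\rangle\,d\mu=-\eta m\int w_j(\rho(x))\int_{|v|\le\rho(x)}\langle\xi(x-\eta v),u(x)\rangle\,d\mu(v)\,dU(x).
\]
If we replace $\xi(x-\eta v)$ by $\xi(x)$, the right side becomes $-\eta J_{j+1}$. The error is at most $(L\eta^2/r)\int w_{j+1}(\rho)\rho^2\,dU$, whose mean is at most $CL\eta^2r$ by Eq.\ \eqref{moments}. Together with Step 2, this proves Eq.\ \eqref{claim}.
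\end{proof}

\section{Realizing the lower bound with DNNs}\label{sec:dnn}

The upper bounds above hold for all Lipschitz maps, so they apply to any architecture and any training algorithm. The lower bound of Theorem \ref{main}(i) is already reached by ReLU networks. For a finite symmetric set $\mathcal V$ of unit vectors, let
\[
\rho_{\mathcal V}(x)=\min_i\max_{v\in\mathcal V}\langle v,x-X_i\rangle .
\]
This function is $1$-Lipschitz and vanishes on the training set. A ReLU network computes it, since $\max\{a,b\}=a+(b-a)_+$. As $\mathcal V$ becomes dense in the sphere, $\rho_{\mathcal V}$ converges to $\rho$ uniformly on $B$. We may therefore use it in Eq.\ \eqref{witness}. Theorem \ref{main}(i) and its sample complexity remain true when the supremum is restricted to $K_\M$-Lipschitz ReLU networks of arbitrary size.

When $f=0$, the shift in Eq.\ \eqref{witness} is unnecessary. The network then has zero training error, so the lower bound also holds among interpolating networks.

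\section{Sample size for fixed and worst-case densities}\label{sec:size}

Corollary \ref{complexity} fixes the density before $\epsilon$ tends to zero. For uniform inputs and the bound over all targets, the limits in $\epsilon$ and $d$ can be taken together. Indeed, the error terms in Proposition \ref{finite} are $o(1/d)$ when $r=o(d^{-3})$. With Eq.\ \eqref{mcd}, this gives the sample complexity $(e^{-\gamma_E}+o(1))(K/\epsilon)^d$ whenever $d\to\infty$, $\epsilon/K=o(d^{-3})$ and $\delta$ is fixed.

No such range of $\epsilon$ can serve all densities. Klartag \cite{klartag} proved that $\R^d$ has a lattice sphere packing of density at least $c_0d^22^{-d}$, with $c_0>0$ absolute. Scale this lattice to have minimum distance $s=(1+2/d)\epsilon/K_\M$. Averaging over translations, we find a translate with
\[
N\ge c_0d^2s^{-d}\ge c_0e^{-2}d^2(K_\M/\epsilon)^d
\]
points in the interior of $B$. Let $\cP$ be uniform on the union of equal balls around these points. Take the balls so small that they lie in $B$ and any two are more than $(1+1/d)\epsilon/K_\M$ apart.

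If $m\le N/(d+1)$, at least a fraction $d/(d+1)$ of the balls contain no training point. For the target $f=0$, the network $K_\M\rho\,\mathbf e_1$ then has zero training error and test error greater than $\epsilon$.

\begin{prop}\label{packing}
There is an absolute constant $c_1>0$ such that, for $f=0$ and all $d\ge3$, $\epsilon>0$ and $\delta\in(0,1)$, some density on $B$ has $m^*(\epsilon,\delta)\ge c_1d\,(K_\M/\epsilon)^d$. \qed
\end{prop}

\section{Discussion}\label{sec:discussion}

\subsection{Scope of the regression bound}

Theorem \ref{main} holds in every dimension $d\ge3$, but its two sides meet only as $d$ grows. We have not optimized $C$, and we do not obtain the exact constant in any fixed dimension. Unlike Eq.\ \eqref{hwang}, the result for a fixed target is asymptotic in $\epsilon$. We do not know whether its error $d^{-2}\log^2d$ can be made exponentially small, as it is in part (ii).

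The sample complexity studied here controls the gap of every Lipschitz network. For a nonconstant target, the network in Eq.\ \eqref{witness} has a large training error. A particular algorithm, or the class of networks that fit the data closely, may need fewer samples.

\subsection{The classification boundary}

Theorem \ref{classification} uses the margin error, so it is not a direct strengthening of the classification theorem in \cite{hwang}. That theorem bounds the mass near $\partial f$ by a multiple of $\gamma_s^{d-1}|\partial f|$. We do not use this estimate, because it fails for $d\ge3$: if a hyperplane through the origin separates two classes, then $U(T)$ is of order $\gamma_s$. When the error terms in Theorem \ref{classification} are small compared with $\epsilon$, the gap reaches $\epsilon$ at about $\gamma_s^{-d}\log(1/\epsilon)$ samples. Our argument does not describe gaps smaller than $\theta_d$, where the unequal masses of the cells may matter.

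\end{document}
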